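# Poisson-driven processes which see their entire future: A determinism criterion for exponentially decaying shot noise and for strong IDT subordinators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the past of a stationary Poisson shot noise $X_t=\sum_k g(t-x_k)$ determines its future, for every non-zero kernel with $\int g(x)^2e^{2\delta|x|}\,dx<\infty$ for some $\delta>0$. If $g$ is an exponential polynomial on some left half-line, the natural filtration is explicit and the remote past is trivial. For every other such kernel, the past up to any time determines all Poisson points, even if $X$ is purely non-deterministic in the linear sense. No smoothness is assumed, and exponential decay cannot be replaced by any subexponential rate. We also treat the subordinators, strongly infinitely divisible with respect to time (IDT), that are built from a Poisson process and an arbitrary distribution function $F$ on $[0,\infty)$ with finite, positive mean. Such a process reveals its entire driver instantly, unless $-\log F$ is eventually a finite sum of power-logarithm terms. This corrects a lemma of Mai and Scherer, and it identifies the extremal exchangeable max-stable sequences whose de Finetti measure is determined by censored observations. For compound Poisson drivers with finite variance we give sufficient conditions and show that the criterion can fail.

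**Keywords:** shot noise; nonlinear prediction; natural filtration; strong IDT subordinator; max-stable sequence; Dirichlet series.

**2020 AMS Subject Classification:** 60G25; 60G55; 60G70; 30B50.

## 1 Introduction

Recall that a *shot noise* is a process
$$X_t=\sum_k g(t-x_k),\qquad t\in\mathbb R, \tag{1}$$
where $\{x_k\}$ is a Poisson process and $g$ is a kernel. A process is *deterministic* if its past up to any time determines its whole path, and *purely non-deterministic* if its remote past is trivial. If the Poisson process is homogeneous and only linear predictors are admitted, the Kolmogorov–Krein theorem applies: $X$ can be predicted without error if and only if
$$\int_{\mathbb R}\log\Big|\int_{\mathbb R} e^{-i\omega x}g(x)\,dx\Big|\,\frac{d\omega}{1+\omega^2}=-\infty, \tag{2}$$
see [Dym, McKean (1976)]. With Gaussian instead of Poisson noise, (2) settles the nonlinear problem as well.

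This article finds the criterion that replaces (2) for Poisson noise and exponentially decaying kernels:

> $X$ is deterministic if and only if there is no left half-line on which $g$ is an exponential polynomial.

The question comes from [Mai, Scherer (2018)]. For a driftless Lévy subordinator $L$ and a distribution function $F$ on $[0,\infty)$ with finite, positive mean, they study
$$H_t=\int_0^\infty-\log F\big(\tfrac st-\big)\,dL_s,\qquad t\ge0. \tag{3}$$
This process is *strong IDT*, meaning that for each $n$ it has the law of a sum of $n$ independent copies of $\{H_{t/n}\}$, see [Mansuy (2005), Kopp, Molchanov (2018)]. If $L$ is a Poisson process, $H$ is a shot noise in logarithmic time. Mai and Scherer observe that $H$ anticipates $L$. Their Lemma 2.16 asserts, for compound Poisson $L$, that $H$ reveals all of $L$ instantly whenever $dF$ has unbounded support. This is false in general. We show that for a Poisson driver it is true outside one explicit class of distributions.

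The contributions are arranged as follows.

- **Section 2** treats both processes together, by comparing two inputs that produce the same past. The main difficulty is to prove that the two inputs coincide *exactly* in the remote past, although a stationary input has no first point (Lemma 2.2). Our argument places gaps of the Poisson process at certain deterministic peaks. The use of gaps and peaks in analytic continuation goes back to [Agmon (1949)], see also [Breuer, Simon (2011)]. The linear step that follows (Lemma 2.3) is in the spirit of [Douglas et al. (1970)]. It leaves a large class of exceptional kernels, which a nonlinear argument reduces to exponential polynomials (Lemma 2.4).

- **Section 3** contains the stationary criterion (Theorem 3.1), together with examples showing that it fails for random jump sizes and for subexponential decay. In discrete time, it is known that nonlinear predictors of non-Gaussian moving averages can beat linear ones, and can even be exact for particular filters and discrete noise, see [Kanter (1979), Shepp et al. (1980), Rosenblatt (2000)]. Discreteness of values forces rigidity under spectral conditions stronger than linear determinism, see [Borichev et al. (2017)]. We have not found a necessary and sufficient condition for shot noise in the literature.

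- **Section 4** classifies the processes (3) with a Poisson driver, for all $F$ (Theorem 4.1). By [Mai (2020)], these processes correspond to the extreme points, other than independence, of the simplex of exchangeable max-stable sequences. The cases known before are bounded support and the Fréchet and exponential laws, see [Mai, Scherer (2018), Lemma 2.11, Examples 2.10 and 2.14].

Section 5 summarizes, and the longer proofs are collected in the Appendix.

## 2 Anatomy of the natural filtration

### 2.1 Technical preliminaries

Let $\Pi=\{x_k\}$ be a Poisson process on $\mathbb R$ with intensity measure $\nu$. Independently, let $\{J_k\}$ be iid non-zero random variables with finite variance. Put
$$\xi:=\sum_kJ_k\,\delta_{x_k},\qquad X_t:=\sum_kJ_k\,g(t-x_k),\qquad \mathcal F^X_t:=\sigma(X_s:s\le t).$$
All $\sigma$-algebras are completed. We consider two settings.

- **(S)** $\nu(dx)=dx$, and $g$ is real with $0<\int g(x)^2e^{2\delta|x|}\,dx<\infty$ for some $\delta>0$. Other constant intensities reduce to this one by rescaling time.
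- **(E)** $\nu(dx)$ is a positive multiple of $e^x\,dx$, $J_k>0$, and $g(x)=-\log F(e^{-x}-)\in[0,\infty]$ with $F$ as in (3). Then $X_t=H_{e^t}$ for a compound Poisson subordinator $L$. Since $F$ has finite mean, $g(x)e^{-x}$ is bounded and integrable near $-\infty$. In this setting we put $\delta:=1$.

Laplace transforms of measures and functions are written $\hat\rho(z)=\int e^{-zx}\rho(dx)$. In (S), $\hat g$ is holomorphic on $|\operatorname{Re}z|<\delta$ and hence non-zero almost everywhere on the imaginary axis. By Wiener's theorem the translates of $g$ span $L^2(\mathbb R)$, so
$$\mathcal F^X_\infty=\sigma(\xi)\quad\text{in (S)}. \tag{4}$$

**Definition 2.1 (Rational tail)**
An *exponential polynomial* is a finite, possibly empty, sum of terms $c\,x^ne^{\lambda x}$ with $c,\lambda\in\mathbb C$ and $n\in\mathbb N_0$. The kernel $g$ has a *rational tail* if it equals an exponential polynomial $p$ almost everywhere on some left half-line. In this case we put
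$$u:=\inf\{b\in\mathbb R:\ g=p\text{ a.e. on }(-\infty,-b)\}\in[-\infty,\infty),$$
and we let $v=(v_1,\dots,v_m)$, $m\ge0$, be a basis of the real span of the translates of $x\mapsto p(-x)$.

Each term of $p$ is a linear combination of translates of $p$, so it inherits the integrability of $g$ near $-\infty$. Hence $\sum J_kv(x_k)$ converges absolutely over every right half-line. In (S), the number $u$ is finite.

Finally, fix $\kappa$ such that $g$ is finite on $(-\infty,\kappa]$, and define the *tail transform*
$$g^*(z):=\int_{-\infty}^{\kappa}e^{-zx}g(x)\,dx,\qquad\operatorname{Re}z<\delta .$$
A different choice of $\kappa$ changes $g^*$ by an entire function.

### 2.2 Two inputs with the same past

Fix $t$, and let $\xi,\xi'$ be conditionally independent and identically distributed given $\mathcal F^X_t$. Objects derived from $\xi'$ carry a prime. For bounded $\Phi$ we have $\mathbb E[(\Phi(\xi)-\Phi(\xi'))^2]=2\,\mathbb E[\operatorname{Var}(\Phi(\xi)\mid\mathcal F_t^X)]$. Therefore
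$$\Phi(\xi)\text{ is }\mathcal F^X_t\text{-measurable}\iff\Phi(\xi)=\Phi(\xi')\text{ a.s.} \tag{5}$$
By Fubini's theorem, almost surely $X_s=X'_s$ for almost all $s\le t$. We study the signed measure
$$\mu:=\xi-\xi'.$$

**Lemma 2.2 (Agreement in the remote past)**
In both settings, $\mu$ almost surely vanishes on some random left half-line.

**Proof.** Deferred to the Appendix. $\Box$

**Lemma 2.3 (Poles of the tail transform)**
Suppose that $\mathcal F^X_t\ne\sigma(\xi)$. Then $g^*$ extends meromorphically to $\mathbb C$, and its set of poles $\Lambda$ has the following properties.

(a) Almost surely, $\lim_{r\to\infty}\int_{(-\infty,r]}e^{-\lambda x}\mu(dx)=0$ for all $\lambda\in\Lambda$.

(b) The real parts of the poles are bounded.

(c) If $\Lambda$ is finite, then $g$ has a rational tail.

**Proof.** Deferred to the Appendix. $\Box$

**Lemma 2.4 (Unit jumps allow only finitely many poles)**
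If $\mathcal F^X_t\ne\sigma(\xi)$ and $J_k\equiv1$, then $\Lambda$ is finite.

**Proof.** Deferred to the Appendix. $\Box$

Together, Lemmas 2.3 and 2.4 prove the following theorem.

**Theorem 2.5 (When does the past determine the whole input?)**
Assume (S) or (E), and suppose that $g$ has no rational tail. Then $\mathcal F^X_t=\sigma(\xi)$ for all $t\in\mathbb R$ in each of the following cases.

(a) $J_k\equiv1$.

(b) $g^*$ has no meromorphic extension to $\mathbb C$.

(c) The extension has finitely many poles, or it has poles with arbitrarily large real parts.

For a rational tail, the process sees only finitely many statistics of the input beyond time $t+u$.

**Lemma 2.6 (The filtration for a rational tail)**
Let $g$ have a rational tail. For $t\in\mathbb R$, let $\mathcal G_t$ be generated by the restriction of $\xi$ to $(-\infty,t+u]$ and by the vector $\sum_{x_k>t+u}J_k\,v(x_k)$.

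(a) $\mathcal F^X_t\subseteq\mathcal G_t$, with equality if $g$ is finite everywhere.

(b) In (S), $\bigcap_t\mathcal G_t$ is trivial.

(c) In (E), $\min\Pi$ is not $\mathcal G_t$-measurable. If $u>-\infty$, it is $\mathcal F^X_\infty$-measurable.

**Proof.** Deferred to the Appendix. $\Box$

## 3 Application 1: Prediction of stationary shot noise

**Theorem 3.1 (Determinism criterion)**
Let $X$ be the shot noise (1) of a homogeneous Poisson process $\Pi$, and suppose that $0<\int g(x)^2e^{2\delta|x|}\,dx<\infty$ for some $\delta>0$.

(a) If $g$ has no rational tail, then $X$ is deterministic, and $\mathcal F^X_t=\sigma(\Pi)$ for all $t$.

(b) If $g$ has a rational tail, then $X$ is purely non-deterministic, and
$$\mathcal F^X_t=\sigma\Big(\Pi\cap(-\infty,t+u],\ \sum_{x_k>t+u}v(x_k)\Big).$$

**Proof.** Combine Theorem 2.5(a) with Lemma 2.6(a) and (b). $\Box$

**Remark 3.2 (The direction of time)**
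Suppose that $g$ is as in the theorem, vanishes on $(-\infty,0)$, and is not an exponential polynomial on any right half-line. Apply the theorem to $g$ and to $g(-\,\cdot)$. The remote past of $X$ is then trivial, whereas its remote future determines every Poisson point. The integral in (2) converges for such kernels, so linear prediction is imperfect in both directions. In the linear theory, this kind of asymmetry requires a vector-valued process, see [Chen et al. (2015)].

The next two examples show that both assumptions of Theorem 3.1 are needed.

**Example 3.3 (Random jump sizes)**
Let $g(x)=3^{\lfloor x\rfloor}\mathbf 1_{\{x<0\}}$. This kernel has no rational tail, so $X$ is deterministic if $J_k\equiv1$. Now let $J_k$ be uniform on $\{1,3\}$. For $s\le0<x$ we have $g(s-x)=3\,g(s-x-1)$. Consider the two events on which $\xi$ has exactly one atom in $(0,2]$, and this atom

- lies in $(0,1]$ and has size $1$, or
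- lies in $(1,2]$ and has size $3$.

They are disjoint and have positive probability, and $\{X_s\}_{s\le0}$ has the same conditional law given either of them. So they do not belong to $\mathcal F_0^X$, and by (4) the process is not deterministic.

**Example 3.4 (Subexponential decay)**
Let $\vartheta:[0,\infty)\to(0,\infty)$ be continuous with $\log\vartheta(s)=o(s)$. We construct in the Appendix a bounded, integrable kernel
$$g(x)=\mathbf 1_{\{x<0\}}\sum_{n\ge1}c_ne^{\lambda_nx}\le\vartheta(|x|),\qquad c_n>0,\quad\lambda_n\downarrow0,$$
which has no rational tail and for which the stationary process (1) is not deterministic.

## 4 Application 2: Strong IDT subordinators and max-stable sequences

In setting (E), a rational tail means that for almost all large $x$
$$-\log F(x)=P(x):=\sum_{j=1}^nc_j\,x^{-\lambda_j}(\log x)^{n_j}, \tag{6}$$
with $c_j,\lambda_j\in\mathbb C$ and $n,n_j\in\mathbb N_0$. In this case, let $b_F\ge0$ be the smallest number such that (6) holds almost everywhere on $(b_F,\infty)$. Let $P_1,\dots,P_m$ be a basis of the span of the functions $P(c\,\cdot)$, $c>0$.

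**Theorem 4.1 (The natural filtration of $H$ for a Poisson driver)**
Let $F$ be a distribution function on $[0,\infty)$ with finite, positive mean. Let $L=N$ in (3) be a Poisson process with jump times $\{\tau_k\}$, and let $t>0$.

(a) If $F$ is not of the form (6), then $\mathcal F^H_t=\mathcal F^H_\infty=\mathcal F^N_\infty$.

(b) If $F$ is of the form (6), then $\mathcal F^H_t\ne\mathcal F^N_\infty$ and
$$\mathcal F^H_t\subseteq\mathcal F^N_{b_Ft}\vee\sigma\Big(\sum_kP_i(\tau_k):i\le m\Big),$$
with equality if $F>0$ on $(0,\infty)$. Moreover, $\mathcal F^H_t=\mathcal F^H_\infty$ if and only if $b_F=0$.

**Proof.** Put $x_k=\log\tau_k$, so that $b_F=e^u$. Part (a) is Theorem 2.5(a). Part (b) follows from Lemma 2.6(a) and (c). For the last assertion, note that $b_F=0$ forces $F>0$ on $(0,\infty)$, and that the displayed $\sigma$-algebra then does not depend on $t$. $\Box$

Bounded support is the case $P=0$, and the Fréchet law is a case with $b_F=0$.

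**Example 4.2 (Unbounded support without determinism)**
For $F(x)=\exp(-\min\{1,x^{-2}\})$, $x\ge0$, we obtain
$$H_t=N_t+t^2\sum_{\tau_k>t}\tau_k^{-2},\qquad\mathcal F^H_t=\mathcal F^N_t\vee\sigma\Big(\sum_k\tau_k^{-2}\Big)\neq\mathcal F^H_\infty .$$
This contradicts [Mai, Scherer (2018), Lemma 2.16]. The proof given there truncates $F$, and the truncated processes need not be adapted to the filtration of $H$.

For light tails, the conclusion of that lemma does hold.

**Corollary 4.3 (Compound Poisson drivers)**
Let $L$ be a compound Poisson subordinator with finite variance. Suppose that $dF$ has unbounded support and finite moments of all orders, or that $F$ is a Pareto law, $F(x)=1-x^{-\alpha}$ for $x\ge1$ with $\alpha>1$. Then $\mathcal F^H_t=\mathcal F^L_\infty$ for all $t>0$.

**Proof.** We have $g^*(z)=-\int_{e^{-\kappa}}^\infty y^{z-1}\log F(y)\,dy$. In the first case $g^*$ is entire, so a rational tail would have $p=0$, which unbounded support excludes. In the second case the poles are $\alpha,2\alpha,3\alpha,\dots$. Theorem 2.5(c) applies in both cases. $\Box$

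Let $\{\epsilon_k\}$ be iid unit exponentials, independent of $H$, and put $Y_k:=\inf\{t>0:H_t>\epsilon_k\}$. Then $\{1/Y_k\}$ is an exchangeable max-stable sequence, and given $H$ the $Y_k$ are iid with distribution function $1-e^{-H}$, see [Mai, Scherer (2014)].

**Corollary 4.4 (Censored observations)**
Let $L=N$ and $t>0$. The censored sequence $\{\min\{Y_k,t\}\}_{k\ge1}$ determines the whole function $1-e^{-H}$ if and only if $F$ is not of the form (6), or is of that form with $b_F=0$.

**Proof.** By the law of large numbers, the censored sequence determines $H$ on $[0,t)$. Conversely, it is a function of $\{H_s\}_{s\le t}$ and of variables independent of $H$. So if it determines $H$, then $\mathcal F^H_t=\mathcal F^H_\infty$. Now apply Theorem 4.1. $\Box$

## 5 Conclusion

We have considered stationary shot noise with an exponentially decaying kernel, and strong IDT subordinators of the form (3). For a Poisson driver, the past determines the entire driver exactly when the kernel has no rational tail. For compound Poisson drivers with finite variance, the only kernels left undecided are those whose tail transform is meromorphic with infinitely many poles, all lying in a vertical strip. Example 3.3 shows that the answer can then depend on the law of the jumps. Drivers with infinite activity are not covered.

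## Appendix: Proofs

### Proof of Lemma 2.2

In (E), both inputs have a first atom and there is nothing to prove. So assume (S). By stationarity we take $t=0$, and we may assume $\mathbb P(\mu\ne0)>0$.

The idea is that the Laplace transform of $\mu$ equals the deterministic function $1/\hat g$ up to a controllable factor. The places where $\mu$ is largest, in a suitable norm, are therefore deterministic. But infinitely often both inputs have a long gap at these places.

Let $(\xi_j,\xi_j')$, $j\ge1$, be independent copies of the pair $(\xi,\xi')=(\xi_1,\xi'_1)$. Objects derived from them carry the index $j$. Constants $C$ may be random, but they do not depend on the parameters $\varepsilon,T,\ell,k,n$ below. Constants $C_\ell$ may also depend on $\ell$. We always take $0<\varepsilon\le1\le T$.

**Step 1: Interpolation on a Poisson set.** Let $PW_a$ be the space of integrable functions $w(x)=\int\alpha(\omega)e^{-i\omega x}d\omega$ with $\alpha$ continuous and supported in $[-a,a]$. It is closed in $L^1$, and $\|w\|_\infty\le a\|w\|_1$. Define
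$$\varphi(x):=\int_{-16}^{16}\exp\{-(256-\omega^2)^{-4}\}\,e^{-i\omega x}\,d\omega .$$
The bump function in this integral is of Gevrey class $5/4$, so $|\varphi(x)|\le Ce^{-c|x|^{4/5}}$ for some $c>0$.

*Claim. Almost surely, for every $x\in\mathbb R$ there is $w_x\in PW_8$ with $w_x(x)=1$ and $w_x=0$ on $\Pi\setminus\{x\}$. Moreover, $\|w_x\|_1\le Ce^{C|x|^{2/3}}$ for $x\in\Pi$.*

The moduli $a_1<a_2<\dots$ of the points of $\Pi$ form a Poisson process of rate $2$. Its counting function satisfies $|n(s)-2s|\le Cs^{3/5}$ for all $s>0$. By Borel–Cantelli, $a_{k+1}-a_k\ge k^{-2}$ for large $k$. Put $U(z):=\prod_k(1-z^2/a_k^2)$. Since $\int_0^\infty\log|1-z^2/s^2|\,ds=\pi|\operatorname{Im}z|$, integration by parts gives, for $|\operatorname{Im}z|\ge1$,
$$\Big|\log|U(z)|-2\pi|\operatorname{Im}z|\Big|\le C\int_0^\infty\frac{s^{-2/5}|z|^2}{|s^2-z^2|}\,ds\le C|z|^{2/3}. \tag{7}$$
The zeros of $U$ are real, so $|U(z)|$ increases with $|\operatorname{Im}z|$. The same holds for $|U(z)/(z-x)|$ if $U(x)=0$. In particular, $U$ has exponential type $2\pi$.

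At a zero $x$ with $|x|$ large, summing over the other zeros $x'$, we have
$$\log\frac{|U(x+i)|}{|U'(x)|}=\frac12\sum_{x'}\log\Big(1+\frac1{(x-x')^2}\Big)\le C|x|^{3/5}\log|x| .$$
Indeed, a unit interval around $s$ contains $O((1+|s|)^{3/5})$ zeros, and $|x-x'|^{-1}=O(x^2)$. With (7) we obtain $1/|U'(x)|\le Ce^{C|x|^{2/3}}$ for all zeros $x$. Now let $\psi(z):=\varphi(z/16)/\varphi(0)$, and define
$$w_x(z):=\frac{\psi(z-x)\,U(z)}{U'(x)(z-x)}\quad\text{if }U(x)=0,\qquad w_x(z):=\frac{\psi(z-x)\,U(z)}{U(x)}\quad\text{otherwise}.$$
For real $z$, both $|U(z)|$ and, if $U(x)=0$, $|U(z)/(z-x)|$ are at most $|U(z+i)|\le Ce^{C|x|^{2/3}+C|z-x|^{2/3}}$. This yields integrability and the norm bound. The type of $w_x$ is at most $2\pi+1<8$, so $w_x\in PW_8$ by the Paley–Wiener theorem.

**Step 2: Common gaps.** Call $y\in\mathbb R$ *$\varepsilon$-quiet* for a set $S$ if some $w\in PW_8$ with $\|w\|_1\le\varepsilon$ agrees with $\varphi(\cdot-y)$ on $S$.

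*Claim. Let $(y_n)$ be a deterministic real sequence. Almost surely, for all $\varepsilon$, $T$ and $q\in\mathbb N$ there is $\ell\ge0$ such that the following holds for infinitely many $n$. Every $y\in[y_n-T,y_n+T]$ is $\varepsilon$-quiet for each of the sets $\Pi_j\cap(-\infty,-\ell]$ and $\Pi_j'\cap(-\infty,-\ell]$, $j\le q$.*

It suffices to treat fixed $\varepsilon,T,q$. If $(y_n)$ is bounded below, use $w=\sum_{x\in\Pi,\,x\le-\ell}\varphi(x-y)\,w_x$, and likewise for the other sets. By Step 1, its norm tends to zero as $\ell\to\infty$, uniformly in $y\ge\inf_ny_n-T$.

Otherwise we pass to a subsequence with $y_n\to-\infty$ and take $\ell=0$. Let $\mathcal A$ be the set of configurations for which every $y\in[-T,T]$ is $\varepsilon$-quiet. It is vaguely closed, hence measurable, because closed balls of $PW_8$ are compact under locally uniform convergence. The same series, summed over $|x|>b$, shows that $\mathbb P(\Pi\setminus[-b,b]\in\mathcal A)>0$ for some $b$. The event $\Pi\cap[-b,b]=\emptyset$ is independent of this, so $\mathbb P(\Pi\in\mathcal A)>0$.

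Let $p_s:=\mathbb P(\Pi\in\mathcal A\mid\mathcal F^X_s)$. Conditional independence and stationarity give
$$\mathbb P(\Pi-y_n\in\mathcal A,\ \Pi'-y_n\notin\mathcal A)=\mathbb E[p_{-y_n}(1-p_{-y_n})].$$
By (4) and martingale convergence this tends to zero, and along a further subsequence it is summable. By Borel–Cantelli, it remains to show that the events $\Omega_n:=\{\Pi_j-y_n\in\mathcal A\text{ for all }j\le q\}$ occur infinitely often. The Poisson process is mixing, so $\mathbb P(\Omega_n\cap O)\to\mathbb P(\Pi\in\mathcal A)^q\,\mathbb P(O)$ for every event $O$. Taking $O=\bigcap_{n\ge n_0}\Omega_n^c$ gives $\mathbb P(O)=0$, as required.

**Step 3: A family of norms.** Write $\varphi(x)^2=\int\chi(\omega)e^{-i\omega x}d\omega$. The function $\chi$ is smooth, positive on $(-32,32)$ and zero elsewhere. For $G$ holomorphic near the segment $I_z:=z+i[-33,33]$, define
$$\mathcal T_zG(y):=\int\chi(\omega)\,e^{i\omega y}\,G(z+i\omega)\,d\omega,\qquad\|G\|_z:=\max_{y\in\mathbb R}|\mathcal T_zG(y)|,$$
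and $[G]_z:=\max_{I_z}(|G|+|G'|+|G''|)$.

Let $A$ also be holomorphic near $I_z$. Multiply $A(z+i\omega)$ by a smooth cutoff that equals one on $[-32,32]$ and is supported in $[-33,33]$. The product has the form $\int h(s)e^{i\omega s}ds$ with $|h(s)|\le C[A]_z/(1+s^2)$. Hence $\mathcal T_z(AG)(y)=\int h(s)\,\mathcal T_zG(y+s)\,ds$, which gives
$$\|AG\|_z\le C[A]_z\|G\|_z,\qquad|\mathcal T_z(AG)(y)|\le C[A]_z\Big(\max_{|y'-y|\le T}|\mathcal T_zG(y')|+\frac{\|G\|_z}T\Big). \tag{8}$$

Next let $w=\int\alpha(\omega) e^{-i\omega\,\cdot}d\omega\in PW_{24}$. Since $1/\chi$ is smooth near $[-24,24]$, we can write $\alpha(\omega)=\chi(\omega)\int h(s)e^{i\omega s}ds$ with $\|h\|_1\le C\|w\|_1$. Thus
$$\Big|\int\alpha(\omega)\,G(z+i\omega)\,d\omega\Big|\le C\|w\|_1\|G\|_z. \tag{9}$$
Apply (9) to $G''$, with $\alpha$ equal to $|\omega|$ times a smooth cutoff around zero, and integrate by parts twice. The result is a non-zero multiple of $G(z)$ plus an integral of $G$ against a smooth function, to which (9) applies again. Therefore
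$$|G(z)|\le C\big(\|G\|_z+\|G''\|_z\big). \tag{10}$$

Let $M^\ell(z):=\int_{(-\infty,-\ell]}e^{-zx}\mu(dx)$ for $\operatorname{Re}z<0$, and $M:=M^0$. The difference $M-M^\ell$ is entire. Suppose that $M$ extends holomorphically to $\operatorname{Re}z<s$. If $w=\int\alpha(\omega) e^{-i\omega\,\cdot}d\omega\in PW_{32}$ vanishes at all but finitely many atoms of $\mu$ in $(-\infty,-\ell]$, then
$$\int\alpha(\omega)\,M^\ell(z+i\omega)\,d\omega=\sum_{x\le-\ell}w(x)\,e^{-zx}\mu(\{x\}),\qquad\operatorname{Re}z<s. \tag{11}$$
For $\operatorname{Re}z<0$ this is Fubini's theorem, and it persists by analytic continuation.

Now let $y$ be $\varepsilon$-quiet for $\Pi\cap(-\infty,-\ell]$ and for $\Pi'\cap(-\infty,-\ell]$, with interpolants $w_1$ and $w_2$. The function
$$(\varphi(\cdot-y)-w_1)(\varphi(\cdot-y)-w_2)=:\varphi(\cdot-y)^2-w_3$$
vanishes on both sets, and $w_3\in PW_{24}$ has norm at most $C\varepsilon$. Insert this function into (11), differentiate $k$ times in $z$, and apply (9) to $w_3$. We obtain
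$$|\mathcal T_z\partial^kM^\ell(y)|\le C\varepsilon\,\|\partial^kM^\ell\|_z,\qquad k\ge0,\ \operatorname{Re}z<s. \tag{12}$$

**Step 4: The convolution equation.** Let $\mu_-$ and $\mu_+$ be the restrictions of $\mu$ to $(-\infty,0]$ and $(0,\infty)$. Put $R:=\mu*g=X-X'$ and $W:=\mu_-*g$, and let $0<c<\delta$. The functions $e^{cx}W$ and $e^{-cx}(\mu_+*g)$ are integrable on $\mathbb R$. On the negative half-line $R=0$, that is, $W=-\mu_+*g$. Hence $e^{c|x|}W$ and $e^{-cx}R$ are integrable.

It follows that $\hat W$ is holomorphic on $|\operatorname{Re}z|<\delta$, and that $\hat R$ is holomorphic on $\operatorname{Re}z>0$ and bounded on $\operatorname{Re}z\ge1$. With $\Gamma:=1/\hat g$ we have
$$M=\hat W\,\Gamma\quad(-\delta<\operatorname{Re}z<0),\qquad\hat R=\hat W+\hat\mu_+\,\hat g\quad(0<\operatorname{Re}z<\delta).$$
By (4) and the mean-square continuity of $X$, the input $\xi$ is almost surely a function of the path $X\in L^1_{\rm loc}$. So $R\ne0$ almost surely on $\{\mu\ne0\}$.

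Let $\mathrm H(s)$ be the statement that $M$ almost surely extends holomorphically to $\operatorname{Re}z<s$. If $\mathrm H(s)$ holds with $s>0$, a single outcome with $\mu\neq0$ gives a meromorphic continuation $(M+\hat\mu_+)/\hat R$ of the deterministic function $\Gamma$ to $0<\operatorname{Re}z<s$. Then, almost surely,
$$M=\hat R\,\Gamma-\hat\mu_+,\qquad0<\operatorname{Re}z<s. \tag{13}$$

**Step 5: $M$ is entire.** Clearly $\mathrm H(0)$ holds. We show that $\mathrm H(0)$ implies $\mathrm H(\delta/4)$, and that $\mathrm H(s)$ implies $\mathrm H(5s/4)$ for $s>0$. Fix $z$ with rational imaginary part, as follows.

- In the first case, $\operatorname{Re}z=-\delta/4$, and we put $\rho=\delta/2$ and $(B,E)=(\hat W,0)$.
- In the second case, $\operatorname{Re}z=3s/4$, and we put $\rho=s/2$ and $(B,E)=(\hat R,-\hat\mu_+)$.

In both cases $M=B\Gamma+E$ near $I_z$, and $B,E$ are holomorphic near the compact convex set $K:=\{\zeta:\operatorname{dist}(\zeta,I_z)\le\rho\}$. It suffices to show that the Taylor series of $M$ at $z$ almost surely has radius of convergence at least $\rho$. This is clear if $B\equiv0$ almost surely, so assume otherwise.

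By the identity theorem, only finitely many $\zeta\in K$ satisfy $\mathbb P(B(\zeta)=0)=1$. Let $Q$ be a polynomial whose order at each $\zeta\in K$ is the essential infimum of the order of $B$ at $\zeta$. Then $B/Q$ is holomorphic near $K$, and at each fixed point of $K$ it is non-zero with positive probability.

The first $B_j/Q$ that is not identically zero has finitely many zeros in $K$. By independence, each of these is almost surely a non-zero of some later copy. So for some random $q$, the functions $B_1/Q,\dots,B_q/Q$ have no common zero in $K$. Each is a polynomial times a function without zeros in $K$. Euclid's algorithm therefore gives functions $A_j$, holomorphic near $K$, with $\sum_{j\le q}A_jB_j/Q=1$.

Put $G:=Q\Gamma$, which is deterministic, and $E_j^\ell:=E_j-(M_j-M_j^\ell)$. Then
$$M_j^\ell=\frac{B_j}Q\,G+E_j^\ell,\qquad G=\sum_{j\le q}A_j\,(M_j^\ell-E_j^\ell). \tag{14}$$
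In particular, $G$ is holomorphic near $I_z$.

Fix $0<r<\rho$, put $\theta:=r/\rho$, and write $f_{\langle k\rangle}:=r^k\partial^kf/k!$. The Leibniz rule reads $(ff_1)_{\langle k\rangle}=\sum_{i\le k}f_{\langle k-i\rangle}(f_1)_{\langle i\rangle}$. If $f$ is holomorphic near $K$, Cauchy's estimates give $[f_{\langle k\rangle}]_z=O(\theta^k)$.

We claim that $\gamma_k:=\|G_{\langle k\rangle}\|_z$ is bounded. Suppose not. Choose indices $k_n$ with $\gamma_{k_n}=\max_{i\le k_n}\gamma_i\to\infty$, and let $y_n$ maximize $|\mathcal T_zG_{\langle k_n\rangle}|$. These choices are deterministic. For $i\le k=k_n$, the first identity in (14) and (8) give
$$\|(M^\ell_j)_{\langle i\rangle}\|_z\le C\sum_{i'\le i}\theta^{i-i'}\gamma_{i'}+C_\ell\le C\gamma_k+C_\ell .$$
Take $\ell$ and the infinitely many $n$ supplied by Step 2. The second identity in (14), together with (8) and (12), gives
$$\gamma_k=|\mathcal T_zG_{\langle k\rangle}(y_n)|\le C\Big(\varepsilon+\frac1T\Big)\sum_{j\le q}\sum_{i\le k}\theta^{k-i}\|(M_j^\ell)_{\langle i\rangle}\|_z+C_\ell\le C\Big(\varepsilon+\frac1T\Big)\gamma_k+C_\ell .$$
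If $\varepsilon$ and $T$ satisfy $C(\varepsilon+1/T)\le1/2$, this contradicts $\gamma_{k_n}\to\infty$.

So $(\gamma_k)$ is bounded, and (10) yields $|G_{\langle k\rangle}(z)|=O(k^2)$. As $r<\rho$ was arbitrary, the Taylor series of $G$ at $z$ has radius at least $\rho$. By (14), so has that of $M$. Hence $M$ is almost surely entire, and (13) holds on $\operatorname{Re}z>0$.

**Step 6: Discs on which $\hat R$ varies little.**

*Claim. There is a deterministic sequence $r_n\to\infty$ such that, almost surely on $\{\mu\ne0\}$ and for all large $n$, $\hat R$ has no zeros and $|\hat R'/\hat R|\le C$ on the disc $|z-r_n|\le35$.*

On $\operatorname{Re}z>0$, factor the bounded function $\hat R(z+1)$ into a Blaschke product and a bounded function without zeros. We estimate both logarithmic derivatives on $|z-r|\le36$, for $r\ge200$. For the second factor, Harnack's inequality gives a bound independent of $r$. For the Blaschke product we have the bound
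$$\sum_\lambda\frac{2\operatorname{Re}\lambda}{|z-\lambda|\,|z+\bar\lambda|},\qquad\text{where the zeros satisfy}\quad\sum_\lambda\frac{\operatorname{Re}\lambda}{1+|\lambda|^2}<\infty .$$
If $|\lambda-r|\ge r/2$, then $|z+\bar\lambda|\ge|z-\lambda|\ge(|\lambda|+r)/10$. These zeros contribute at most $C$. For the others, put
$$\beta(r):=\sum_{|\lambda-r|<r/2}\frac1{1+|\lambda-r|},\qquad S:=\int_{200}^\infty\frac{\beta(r)\,dr}{r\log r},$$
with $\beta:=0$ on $\{\mu=0\}$. The zeros that occur here satisfy $\operatorname{Re}\lambda\ge|\lambda|/3$ and $|\lambda|\ge100$, so the sum of $1/|\lambda|$ over them is finite. Each contributes $O(1/|\lambda|)$ to $S$. Thus $S<\infty$ almost surely, and
$$\int_{200}^\infty\mathbb E\Big[\frac{\beta(r)}{1+S}\Big]\frac{dr}{r\log r}\le1.$$
Since $\int^\infty dr/(r\log r)=\infty$, there are $r_n\to\infty$ at which this expectation is at most $2^{-n}$. Then $\beta(r_n)\to0$ almost surely. For large $n$, no zero lies within distance $100$ of $r_n$, and the zeros with $|\lambda-r_n|<r_n/2$ contribute at most $C\beta(r_n)$. This proves the claim.

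**Step 7: Conclusion.** We work on $\{\mu\neq0\}$. Put $f:=M+\hat\mu_+=\hat R\,\Gamma$ and $A_n:=\hat R/\hat R(r_n)$. By Step 6, $[A_n]_{r_n}+[1/A_n]_{r_n}\le C$ for large $n$. In particular, $\Gamma$ is holomorphic near $I_{r_n}$ for large $n$.

Let $y_n$ maximize the deterministic function $|\mathcal T_{r_n}\Gamma|$. Since $f/A_n$ is a constant multiple of $\Gamma$, (8) gives
$$\|f\|_{r_n}\le C\,\|f/A_n\|_{r_n}=C\,|\mathcal T_{r_n}(f/A_n)(y_n)|\le C\Big(\max_{|y-y_n|\le T}|\mathcal T_{r_n}f(y)|+\frac{\|f\|_{r_n}}T\Big).$$
The function $f-M^\ell$ is the Laplace transform of $\mu$ restricted to $(-\ell,\infty)$, so its norm is at most $C_\ell e^{\ell r_n}$. With $\ell$ and $n$ as in Step 2, (12) now gives
$$\|M^\ell\|_{r_n}\le C\Big(\varepsilon+\frac1T\Big)\|M^\ell\|_{r_n}+C_\ell\,e^{\ell r_n}.$$
Choose $\varepsilon$ and $T$ with $C(\varepsilon+1/T)\le1/2$. Then $\|M^\ell\|_{r_n}\le C_\ell e^{\ell r_n}$ for infinitely many $n$.

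Finally, fix $x<-\ell$, and let $w\in PW_{16}$ be the product of the functions $w_x$ that Step 1 provides for $\Pi$ and for $\Pi'$. By (11) and (9),
$$|\mu(\{x\})|\,e^{-r_nx}\le C_\ell\,\|w\|_1\,e^{\ell r_n}$$
for infinitely many $n$. Hence $\mu(\{x\})=0$ for every $x<-\ell$. $\Box$

### Proof of Lemma 2.3

By Lemma 2.2, $D(x):=\mu((-\infty,x])$ is well defined and vanishes on a left half-line. As $x\to\infty$ we have $D(x)=O(e^{2\delta x/3})$. In (S) the growth is at most linear. In (E) the bound follows from the law of the iterated logarithm, applied to $\xi$ and $\xi'$ separately.

Let $g_\kappa:=g\mathbf 1_{(-\infty,\kappa]}$. For almost all sufficiently negative $s$ we have $(\mu*g_\kappa)(s)=X_s-X'_s=0$. The function $|\mu|*|g_\kappa|$ is integrable on left half-lines. In (S) this follows from the decay of $g$, and in (E) the integral has finite expectation. By Fubini's theorem, $V:=D*g_\kappa$ is the primitive of $\mu*g_\kappa$, so it also vanishes on a left half-line.

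Consequently $\hat D$ and $\hat V$ are holomorphic on $\operatorname{Re}z>2\delta/3$, and each is an exponential times a bounded function on $\operatorname{Re}z>3\delta/4$. Moreover,
$$\hat V=\hat D\,g^*,\qquad2\delta/3<\operatorname{Re}z<\delta .$$
By (5), $\mu\ne0$ with positive probability. One such outcome gives the meromorphic extension $g^*=\hat V/\hat D$, whose poles lie in $\operatorname{Re}z\ge\delta$.

(a) For almost every outcome, the identity $\hat V=\hat Dg^*$ extends to $\operatorname{Re}z>2\delta/3$. It forces $\hat D=0$ on $\Lambda$. By integration by parts, the limit in (a) equals $\lambda\hat D(\lambda)$.

(b) Take an outcome with $\mu\neq0$, and let $a$ be the first atom of $\mu$. By dominated convergence, $e^{az}\hat\mu(z)\to\mu(\{a\})\ne0$ as $\operatorname{Re}z\to\infty$, uniformly in $\operatorname{Im}z$. Together with (a), this bounds the real parts of the poles.

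(c) Choose an exponential polynomial $p$ with exponents in $\Lambda$ whose tail transform has the same principal parts as $g^*$. Then $(g-p)^*$ is entire. It is a quotient of bounded holomorphic functions in each of the half-planes $\operatorname{Re}z>3\delta/4$ and $\operatorname{Re}z<3\delta/4$. By Krein's theorem, an entire function with this property has exponential type, see [Levin (1996), Lecture 16]. By Plancherel's theorem, it is square integrable on $\operatorname{Re}z=3\delta/4$. The Paley–Wiener theorem now shows that $(g-p)\mathbf 1_{(-\infty,\kappa]}$ has compact support. $\Box$

### Proof of Lemma 2.4

Suppose that $\Lambda$ is infinite. By Lemma 2.3(b), there are $\lambda_n\in\Lambda$ with $\operatorname{Re}\lambda_n\to s\in[\delta,\infty)$ and $|\operatorname{Im}\lambda_n|\to\infty$. Fix $b\in\mathbb Z$ and $r>0$. Let $\mathcal J(y):=\frac1{2\pi}\int_0^{2\pi}e^{iy\cos\omega}d\omega$ be the Bessel function of order zero, and put
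$$\theta_n(x):=r\operatorname{Re}(e^{-\lambda_nx})\mathbf 1_{\{x>b\}},\qquad Z_n:=\int\theta_n\,d(\xi-\nu),\qquad j(x):=\mathcal J(re^{-sx}\mathbf 1_{\{x>b\}}).$$
The compensated integral $Z_n$ converges in $L^2$ and almost surely.

We claim that $e^{iZ_n}$ converges weakly in $L^2(\mathbb P)$ to $\prod_kj(x_k)$. It suffices to test against $\Phi=\prod_k(1+h(x_k))$, with $h$ bounded and of compact support, because these variables are total in $L^2(\sigma(\xi))$. The exponential formula gives
$$\mathbb E[\Phi\,e^{iZ_n}]=\exp\int\big((1+h)e^{i\theta_n}-1-i\theta_n\big)\,d\nu\ \longrightarrow\ \exp\int\big((1+h)j-1\big)\,d\nu=\mathbb E\Big[\Phi\prod_kj(x_k)\Big].$$
On compact sets, the convergence holds because the rapidly rotating phase of $\theta_n$ averages out, by the Riemann–Lebesgue lemma. For large $x$, the integrand is dominated by the $\nu$-integrable function $r^2e^{-2\delta x}$. This proves the claim, and the same statement holds for $\xi'$.

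Let $\Omega_b$ be the event that $\mu$ vanishes on $(-\infty,b]$. By Lemma 2.3(a), $\mathbf 1_{\Omega_b}(e^{iZ_n}-e^{iZ_n'})=0$. Taking weak limits, we obtain almost surely on $\Omega_b$
$$\prod_{x\in\Pi,\,x>b}\mathcal J(re^{-sx})=\prod_{x\in\Pi',\,x>b}\mathcal J(re^{-sx}).$$
Both products converge absolutely and define entire functions of $r$. So the identity holds for all $r$ simultaneously.

Suppose that $\mu\neq0$, with first atom $a$. Cancel the finitely many common factors with $x<a$, and evaluate at $r=y_0e^{sa}$, where $y_0$ is the first positive zero of $\mathcal J$. The side containing the point $a$ vanishes. The other side does not, because all its arguments lie in $(0,y_0)$. This is a contradiction, so $\mu=0$ on $\Omega_b$.

By Lemma 2.2, the union of the events $\Omega_b$ has probability one. Thus $\mu=0$ almost surely, which by (5) contradicts $\mathcal F^X_t\ne\sigma(\xi)$. $\Box$

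### Proof of Lemma 2.6

(a) For $s\le t$, a point $x_k>t+u$ contributes $J_k\,p(s-x_k)$ to $X_s$, and $p(s-\cdot)$ lies in the span of $v_1,\dots,v_m$. Hence $\mathcal F^X_t\subseteq\mathcal G_t$.

Now let $g$ be finite, and consider an outcome with $\mu\ne0$. By Lemma 2.2, $\mu$ has a first atom $a$. The exponential polynomial $\mu*p$ agrees with $\mu*g=0$ almost everywhere on a left half-line, so it vanishes identically. This means that $\int v\,d\mu=0$, and it implies $\mu*(g-p)=0$ almost everywhere on $(-\infty,t)$.

If $u$ is finite, then $\mu*(g-p)=\mu(\{a\})\,(g-p)(\cdot-a)$ just to the right of $a-u$. By the definition of $u$, this does not vanish almost everywhere on any right neighborhood of $a-u$. So $a\ge t+u$. Almost surely there is no atom at $t+u$, and (5) gives $\mathcal G_t\subseteq\mathcal F^X_t$.

For (b) and (c) we use the following fact when $m\ge1$. Given that an interval contains at least $m$ points, the sum $\sum J_kv(x_k)$ over that interval has a density on $\mathbb R^m$. Indeed, the derivatives $v_1',\dots,v_m'$ are linearly independent analytic functions, so the Jacobian with respect to $m$ of the points is non-zero almost everywhere. For $m=0$, the sums below are simply absent.

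(b) Let $O$ be an event determined by $\xi$ on $[s,\infty)$, and put $b:=t+u$. The span of $v$ is translation invariant, so $\mathcal G_t$ is generated by $\xi|_{(-\infty,b]}$ and $\sum_{x_k>b}J_kv(x_k-b)$. For $b+T<s$, split this sum as $Z_1+Z_2+Z_3$ according to the intervals $(b,b+T]$, $(b+T,s)$ and $[s,\infty)$.

The variable $Z_1$ is independent of all the other quantities, and its law does not depend on $b$. The singular part of this law has mass at most $\eta_T$, the probability of fewer than $m$ points in an interval of length $T$. Moreover, $Z_3\to0$ almost surely as $b\to-\infty$.

Translation is continuous in $L^1$. So omitting $Z_3$ changes the law of $(\mathbf 1_O,\ \xi|_{(-\infty,b]},\ Z_1+Z_2+Z_3)$ by at most $\eta_T+o(1)$ in total variation. After the omission, the first component is independent of the other two. Since $\eta_T\to0$, every event in $\bigcap_t\mathcal G_t$ is independent of $O$. The events $O$ form an algebra generating $\sigma(\xi)$, so the intersection is trivial.

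(c) Fix a real $b\ge t+u$. Condition on the event that $\min\Pi$ lies in $(b,b+1]$ and is the only point there, and condition on its mark $J$. Put $Z:=\sum_{x_k>b+1}J_kv(x_k)$, which has a density and is independent of $\min\Pi$.

If $\min\Pi$ were $\mathcal G_t$-measurable, it would be a function of $Jv(\min\Pi)+Z$. The laws of $Jv(x)+Z$ would then be carried by disjoint sets for uncountably many $x$. This is impossible for absolutely continuous laws.

If $u>-\infty$, then $\min\Pi-u$ is the largest $s$ such that $X$ equals an exponential polynomial almost everywhere on $(-\infty,s)$. So $\min\Pi$ is determined by the path of $X$. $\Box$

### Proof of the claim in Example 3.4

For a set $S$ write $Z_S(\lambda):=\sum_{x\in S}e^{-\lambda x}$, and put $\lambda_0:=0$. We construct $\lambda_1>\lambda_2>\dots\to0$ with the following property. For every $n$ there are $T$ and a coupling $(S,S')$ of two unit Poisson processes on $(0,T]$ such that
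$$\mathbb P\big(S\cap(0,1]\ne\emptyset,\ \ S'\cap(0,1]=\emptyset,\ \ Z_S(\lambda_i)=Z_{S'}(\lambda_i)\text{ for }0\le i\le n\big)>1/5. \tag{15}$$
For $n=0$, take $T=2$ and $S'=2-S$.

For the induction step, append $K$ cells of unit length to $(0,T]$. Call a cell *full* if it contains exactly $n+1$ points. Let $Y$ record the configuration in every other cell, and the vector $(Z(\lambda_1),\dots,Z(\lambda_n))$ of every full cell. Let $V_\lambda$ be the sum of $(e^{-\lambda x}-1)/\lambda$ over the points in full cells, and let $V_0:=-\sum x$ be its limit as $\lambda\to0$.

Consider the map that sends the points of a full cell to its vector and its contribution to $V_\lambda$. It converges in $C^1$ as $\lambda\to0$. The limit has non-zero Jacobian almost everywhere, because $1,e^{-\lambda_1x},\dots,e^{-\lambda_nx}$ are linearly independent. By the change of variables formula, the law of $(Y,V_\lambda)$ converges in total variation to that of $(Y,V_0)$.

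Given $Y$, the variable $V_0$ is a sum of independent terms with densities, one for each full cell. These conditional densities are iid up to translation. The convolution of two densities is bounded away from zero on some interval. So for some $c>0$, a positive proportion of the pairs of terms have a component of weight $c$ that is uniform on an interval of length $c$. The law of a sum of many such uniform variables is almost invariant under bounded translations. Hence the total variation distance between $(Y,V_0)$ and $(Y,V_0+w)$ tends to zero as $K\to\infty$, locally uniformly in $w$.

On the event in (15), $w_\lambda:=(Z_S(\lambda)-Z_{S'}(\lambda))/\lambda$ has a finite limit as $\lambda\to0$. Choose first $K$ large and then $\lambda=\lambda_{n+1}$ small. Given $(S,S')$, we can then couple the new cells so that $Y'=Y$ and $V'_\lambda=V_\lambda+w_\lambda$ on that event, up to an arbitrarily small loss of probability. This gives (15) for $n+1$.

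Finally, choose $c_n>0$ so small that $g$ is bounded, integrable and at most $\vartheta(|x|)$. At $-\infty$ it tends to zero more slowly than any exponential, so it has no rational tail. It vanishes on a half-line, so its Fourier transform is non-zero almost everywhere and (4) holds.

The past $\{X_s\}_{s\le0}$ is a function of $\Pi\cap(-\infty,0]$ and of the variables $Z_{\Pi\cap(0,\infty)}(\lambda_n)$, $n\ge1$. Suppose that the event $\{\Pi\cap(0,1]\ne\emptyset\}$ belongs to $\mathcal F^X_0$. Then it can be approximated, with error probability below $1/10$, using $\Pi\cap(-\infty,0]$ and finitely many of these variables. Extend the coupling in (15) by a common Poisson process outside $(0,T]$. On the event in (15), the approximation fails for one of the two processes. That event therefore has probability below $1/5$, a contradiction. $\Box$

## References

Agmon, S. (1949). Sur les séries de Dirichlet. *Ann. Sci. École Norm. Sup.* 66, 263–310.

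Borichev, A., Sodin, M., Weiss, B. (2017). Spectra of stationary processes on $\mathbb Z$. arXiv:1701.03407.

Breuer, J., Simon, B. (2011). Natural boundaries and spectral theory. *Adv. Math.* 226, 4902–4920.

Chen, Y., Karlsson, J., Georgiou, T.T. (2015). The role of the time-arrow in mean-square estimation of stochastic processes. arXiv:1507.08334.

Douglas, R.G., Shapiro, H.S., Shields, A.L. (1970). Cyclic vectors and invariant subspaces for the backward shift operator. *Ann. Inst. Fourier* 20, 37–76.

Dym, H., McKean, H.P. (1976). *Gaussian Processes, Function Theory, and the Inverse Spectral Problem.* Academic Press.

Kanter, M. (1979). Lower bounds for nonlinear prediction error in moving average processes. *Ann. Probab.* 7, 128–138.

Kopp, C., Molchanov, I. (2018). Series representation of time-stable stochastic processes. *Probab. Math. Statist.* 38, 299–315.

Levin, B.Ya. (1996). *Lectures on Entire Functions.* American Mathematical Society.

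Mai, J.-F. (2020). Canonical spectral representation for exchangeable max-stable sequences. *Extremes* 23, 151–169.

Mai, J.-F., Scherer, M. (2014). Characterization of extendible distributions with exponential minima via processes that are infinitely divisible with respect to time. *Extremes* 17, 77–95.

Mai, J.-F., Scherer, M. (2018). Subordinators which are infinitely divisible w.r.t. time: Construction, properties, and simulation of max-stable sequences and infinitely divisible laws. arXiv:1810.06379. Statement numbers refer to the version of October 2018.

Mansuy, R. (2005). On processes which are infinitely divisible with respect to time. arXiv:math/0504408.

Rosenblatt, M. (2000). *Gaussian and Non-Gaussian Linear Time Series and Random Fields.* Springer.

Shepp, L.A., Slepian, D., Wyner, A.D. (1980). On prediction of moving-average processes. *Bell System Tech. J.* 59, 367–415.
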